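# The two-time-scale Bernstein estimator and confounding by time: exact pointwise rates under drift and feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** Slaoui and Helali estimate a regression function on $[0,1]$ by slowly averaging responses normalized by a fast recursive Bernstein density estimate. We ask what their algorithm estimates when the regression function drifts and the unknown law of each covariate may depend on the whole past. We assume that the design densities are bounded above and below, that the regression functions are bounded and Hölder of order $\rho\le1$, and that the forecastable part of the drift has bounded $q$-variation. The non-recursive Bernstein estimator can then be inconsistent for the time average of the regression functions. The two-time-scale estimator, with slow stepsize $1/n$ and the best power-law tuning, estimates this average at any fixed point with worst-case root mean squared error of exact order $n^{-\rho/(1+\rho(q+1))}$. We prove that the minimax rate is $n^{-\rho/(1+\rho\max\{2,q\})}$, and that inserting a logarithm in the slow update attains it. The original algorithm is therefore rate optimal exactly when $q=1$, a case which includes change points and bounded smooth functions of a random walk.

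**Keywords:** Two-time-scale stochastic approximation, Bernstein polynomials, nonstationary regression, minimax rates

**MSC 2010:** 62G08, 62L20, 62C20

## 1 Introduction

Recursive regression estimators are meant for data that arrive one at a time over a long period. Their construction by stochastic approximation goes back to Révész [12] and was developed in [11]. On a bounded interval, Bernstein polynomials give smoothers that respect the edges; see Tenbusch [17] for the non-recursive case and [16] for a Robbins–Monro version.

Fix $x\in[0,1]$, let $b_j(m,x)=\binom mjx^j(1-x)^{m-j}$, and put

$$K_m(u)=m\sum_{j=0}^{m-1}\mathbb 1_{\{j/m<u\le (j+1)/m\}}\,b_j(m-1,x).$$

The non-recursive estimator at $x$ is

$$\widehat r_n=\frac{\sum_{k\le n}Y_kK_{m_n}(X_k)}{\sum_{k\le n}K_{m_n}(X_k)}.\tag{1.1}$$

With $Z_k=K_{m_k}(X_k)$, the algorithm of Slaoui and Helali [15] reads

$$f_k=(1-\gamma_k)f_{k-1}+\gamma_kZ_k,\qquad r_k=(1-\beta_k)r_{k-1}+\beta_kY_k\frac{Z_k}{f_{k-1}},\tag{1.2}$$

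where $\beta_k/\gamma_k\to0$. For i.i.d. data they report mean squared errors of order $n^{-4/5}$ inside the interval and $n^{-2/3}$ at the edges. These orders do not require two time scales.

However, (1.2) differs from (1.1) in one respect: it divides each response by an estimate of the design density *at the time of that response*. This suggests our question. What does (1.2) estimate, and how well, when the design and the regression function both change along the stream?

Let $\mu_k$ be the regression function at time $k$. The estimator (1.1) overweights the periods in which covariates near $x$ were frequent, so time acts as a confounder. Under the assumptions of Section 2, we show that a suitably tuned (1.2) estimates the unweighted average

$$\bar\theta_n=\frac1n\sum_{k=1}^n\theta_k,\qquad\theta_k=\mu_k(x).$$

This holds even if the design density changes at every step, so that $f_k$ cannot track it. The reason is an exact identity. Set $\gamma_k'=\gamma_k/(1-\gamma_k)$ and $\lambda_k=-\log(1-\gamma_k)$. Then

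$$w_k:=\frac1{\lambda_k}\log\Big(1+\gamma_k'\frac{Z_k}{f_{k-1}}\Big)=1+\frac{\log f_k-\log f_{k-1}}{\lambda_k}.\tag{1.3}$$

As long as $\log f_k$ stays moderate, the $w_k$ average to about one over every stretch of time much longer than $1/\gamma_k$. The weight $Z_k/f_{k-1}$ in (1.2) is the linearization of $w_k$. We therefore also study

$$\widetilde r_k=(1-\beta_k)\widetilde r_{k-1}+\beta_kY_kw_k,\tag{1.4}$$

which uses the same fast iterate.

The closest earlier results concern adaptive experiments and dose-response curves. Waudby-Smith et al. [19] treat time-varying means with known assignment probabilities. In [7, 8] the probabilities are unknown, but the regression function is fixed and the probabilities, or their averages, converge. Bonvini and Kennedy [3] treat a continuous dose with i.i.d. confounders and smooth nuisance functions. Our main theorems need neither knowledge, convergence nor smoothness of the design, and our upper and lower bounds match. The threshold $q=2$ parallels the smoothness threshold $1/2$ for a one-dimensional confounder in Robins et al. [13].

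Several of our tools have precedents. Telescoping a recursion to obtain guarantees under distribution shift is the idea of [1, 6]. Our treatment of the drift is in the spirit of Young integration [20] and stochastic sewing [9]. The bias that fast fluctuations cause in a nonlinear slow update is studied in general in [14]. One of our lower bounds uses moment matching [10], to order $\sqrt{\log n}$ as in [2].

Section 2 gives the assumptions and Section 3 the results. Section 4 contains examples and Section 5 some concluding remarks. All proofs are in Section 6.

## 2 Assumptions and notations

Put $h_k=m_k^{-1/2}$ if $x\in(0,1)$, and $h_k=m_k^{-1}$ if $x\in\{0,1\}$. Let $(\mathcal F_k)_{k\ge0}$ be a filtration to which $(X_k,Y_k)$ is adapted, and let $\mathcal G_k=\sigma(\mathcal F_{k-1},X_k)$. Fix $\rho\in(0,1]$, $q\ge1$, $\Lambda>1$ and $L,\sigma>0$.

**Definition 1.** For $k\le l$, the *forecastable increment* of the drift is
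$$\omega(k,l)=\big\|\mathbb E[\theta_l-\theta_k\mid\mathcal G_k]\big\|_\infty .$$

**(A1)** The integers $m_k\ge1$ are nondecreasing and $h_k\asymp k^{-a}$ with $a\in(0,1)$. Moreover $\beta_k=1/k$ and $\gamma_k=\gamma_1k^{-\alpha}$ with $\gamma_1,\alpha\in(0,1)$, and $f_0>0$ is nonrandom.

**(A2)** Given $\mathcal F_{k-1}$, the variable $X_k$ has a density $p_k$ on $[0,1]$ with $1/\Lambda\le p_k\le\Lambda$.

**(A3)** $Y_k=\mu_k(X_k)+\varepsilon_k$, where $\mathbb E[\varepsilon_k\mid\mathcal G_k]=0$ and $\mathbb E[\varepsilon_k^2\mid\mathcal G_k]\le\sigma^2$. The function $\mu_k$ is $\mathcal F_{k-1}$-measurable, $|\mu_k|\le L$, and $|\mu_k(u)-\mu_k(v)|\le L|u-v|^\rho$.

**(A4)** $\sum_i\omega(k_i,l_i)^q\le L^q$ whenever $1\le k_1\le l_1\le k_2\le l_2\le\dots\le n$.

Discussion of the assumptions:

(i) By (A2), the design may react to past covariates, past responses and the current regression function. No regularity in $k$ or in $u$ is required.

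(ii) For nonrandom $\mu_k$, (A4) bounds the usual $q$-variation of $(\theta_k)$. It holds, for instance, if $|\theta_l-\theta_k|\le L(|l-k|/n)^{1/q}$.

(iii) For random drift, only conditional means enter (A4), as in the definition of a quasimartingale [4]. A $(\mathcal G_k)$-martingale has $\omega=0$.

Let $\mathcal P_n$ be the set of models satisfying (A2)–(A4) for $k\le n$. For an estimator $T$, that is, a function of $(X_k,Y_k)_{k\le n}$, set

$$\mathcal R_n(T)=\sup_{\mathcal P_n}\|T-\bar\theta_n\|_2 .$$

Throughout, $n$ is large. The positive constants $c,C$ depend only on $x,\rho,q,\Lambda,L,\sigma$ and the tuning in (A1).

## 3 Main results

Our first result gives the exact order of the risk of the algorithm of [15].

**Theorem 1 (Risk of $r_n$).** *Let (A1) hold. If $\alpha>a$, then*

$$\mathcal R_n(r_n)\asymp h_n^\rho+\frac{\gamma_n}{h_n}+(n\gamma_n)^{-1/q}.$$

*If $\alpha\le a$, then $\liminf_n\mathcal R_n(r_n)>0$.*

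The last term is the remaining confounding, and it calls for a large fast stepsize. The middle term is the cost of linearizing (1.3), and it calls for a small one. The logarithm removes this conflict.

**Theorem 2 (Risk and asymptotic normality of $\widetilde r_n$).** *Let (A1) hold with $\alpha\ge a$.*

*(i) We have*
$$\mathcal R_n(\widetilde r_n)\le C\big[h_n^\rho+(nh_n)^{-1/2}+(n\gamma_n)^{-1/q}\big].$$

*(ii) Suppose that $\alpha>a$ and $\min\{a\rho,(1-\alpha)/q\}>(1-a)/2$, which can be arranged when $q<2$. Consider any sequence of models in $\mathcal P_n$ whose errors are i.i.d., with a fixed law of variance $\sigma^2$, and independent of $(X_k)_{k\le n}$. Then*

$$\frac{n(\widetilde r_n-\bar\theta_n)}{\sigma(\sum_{k\le n}w_k^2)^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

The next theorem applies to all estimators, recursive or not.

**Theorem 3 (Lower bounds).**

*(i) Every estimator $T$ satisfies $\mathcal R_n(T)\ge c\,n^{-\rho/(1+\rho\max\{2,q\})}$. For $q>2$, this already holds with nonrandom $\mu_k$ and noiseless responses.*

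*(ii) Let $q>2$, and restrict the supremum to models with nonrandom $\mu_k$ and independent observations. The risk of every estimator is still at least $n^{-\rho/(1+\rho q)}e^{-C\sqrt{\log n}}$.*

**Corollary 1 (Optimal tuning).** *The minimax risk satisfies*

$$\inf_T\mathcal R_n(T)\asymp n^{-\rho/(1+\rho\max\{2,q\})},$$

*and $\widetilde r_n$ attains this order with $a=\alpha=1/(1+\rho\max\{2,q\})$. Under (A1), the smallest possible order of $\mathcal R_n(r_n)$ is*

$$n^{-\rho/(1+\rho(q+1))},$$

*attained with $a=1/(1+\rho(q+1))$ and $\alpha=(1+\rho)a$. The two orders agree if and only if $q=1$.*

A single tuning of $\widetilde r_n$ thus serves all $q\le2$. Taking $\rho=1$ and $x\in\{0,1\}$ gives the mean squared error $n^{-2/3}$ of [15], for $r_n$ when $q=1$ and for $\widetilde r_n$ when $q\le2$. The interior rate of [15] also survives under drift.

**Proposition 1 (Smooth case).** *Let (A1)–(A4) hold with $x\in(0,1)$ and $m_n\asymp n^{2/5}$. Suppose also that each $p_k$ is $L$-Lipschitz and that each $\mu_k$ is twice differentiable with $|\mu_k'|,|\mu_k''|\le L$.*

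*(i) If $q=1$ and $\alpha=3/5$, then $\mathbb E(r_n-\bar\theta_n)^2\le Cn^{-4/5}$.*

*(ii) If $q\le2$ and $\alpha=1/5$, then $\mathbb E(\widetilde r_n-\bar\theta_n)^2\le Cn^{-4/5}$.*

## 4 Examples

Let $\eta=1-1/\Lambda$. Fix $\chi:[0,1]\to\{-1,1\}$ with $\int\chi=0$ and $\chi=1$ near $x$.

(1) *A change point.* Take independent observations, with $\mu_k\equiv0$ and $p_k=1-\eta\chi$ for $k\le n/2$, and with $\mu_k\equiv L$ and $p_k=1+\eta\chi$ afterwards. By Lemma 1 below and Chebyshev's inequality, $\widehat r_n\to L(1+\eta)/2$ in probability, whereas $\bar\theta_n\to L/2$. Since (A4) holds with $q=1$, both recursive estimators can be tuned to converge at the rate $n^{-\rho/(1+2\rho)}$ of the i.i.d. problem.

(2) *Random-walk drift.* Let $\theta_k=\Phi(n^{-1/2}\sum_{j<k}\zeta_j)$, where $|\Phi|\le L$ and $|\Phi''|\le2L$. Suppose that $\zeta_j$ is $\mathcal F_j$-measurable and independent of $\mathcal G_j$, with mean zero and variance one. Taylor's formula gives $\omega(k,l)\le L(l-k)/n$. Hence (A4) holds with $q=1$, although the paths have Brownian roughness and the design may follow their current value.

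(3) *A known design.* If the $p_k$ were known, one could use $n^{-1}\sum_kY_kZ_k/p_k(X_k)$. Its terms have conditional mean $\int K_{m_k}\mu_k$ and second moment at most $C/h_k$. Its risk is therefore at most $C[h_n^\rho+(nh_n)^{-1/2}]$, even without (A4). By Corollary 1, ignorance of the design leaves the rate unchanged exactly when $q\le2$.

## 5 Concluding remarks

The fast iterate of (1.2) adjusts for time even when it is not a consistent estimator of the current density. The original weights do this at the optimal rate for $q=1$, and the logarithmic weights do so for every $q$.

Our results are pointwise, and the full minimax statement concerns $\rho\le1$ with bounded design densities. We leave open the minimax rate in the smooth model of Proposition 1 when $q>2$. We also leave open whether independence really permits the subpolynomial gain that Theorem 3 (ii) does not exclude.

## 6 Auxiliary results and mathematical developments

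Write $Q_k=\prod_{i\le k}(1-\gamma_i)$ and $g_{k,j}=\gamma_j\prod_{i=j+1}^k(1-\gamma_i)$. The ratio $g_{k,j}/g_{k,j-1}=(1-1/j)^\alpha/(1-\gamma_j)$ is at least one for large $j$. Hence

$$f_k=Q_kf_0+\sum_{j\le k}g_{k,j}Z_j,\qquad Q_k+\sum_{j\le k}g_{k,j}=1,\qquad g_{k,j}\le C\gamma_k.\tag{6.1}$$

Moreover $\sum_kQ_k<\infty$. We first state four lemmas.

**Lemma 1.** *We have $\int_0^1K_{m_k}=1$ and $K_{m_k}(u)\le Ch_k^{-1}e^{-|u-x|/h_k}$. The set $\{K_{m_k}\ge c/h_k\}$ has Lebesgue measure at least $ch_k$.*

We call a sequence of $\mathcal G_k$-measurable variables $\xi_k$ *local* if

$$|\xi_k|\le D_kh_k^{-1}e^{-\kappa|X_k-x|/h_k}$$

for a constant $\kappa>0$ and $\mathcal F_{k-1}$-measurable variables $D_k$ with $\|D_k\|_2\le C$.

**Lemma 2.** *If $(\xi_k)$ is local and the $d_k\ge0$ are nonrandom, then*

$$\Big\|\sum_{k\le n}d_k|\xi_k|\Big\|_2\le C\sum_{k\le n}d_k+C\Big(\sum_{k\le n}\frac{d_k^2}{h_k}\Big)^{1/2},\qquad\Big\|\sum_{k\le n}d_k\xi_k\varepsilon_k\Big\|_2\le C\Big(\sum_{k\le n}\frac{d_k^2}{h_k}\Big)^{1/2}.$$

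*If $d_k\asymp k^{-b}$ with $0\le b<1$, both bounds are at most $Cnd_n$.*

**Lemma 3.** *Let $\alpha\ge a$ and $\Gamma_n=\|\max_{0\le k\le n}|\log f_k|\|_2$.*

*(i) Uniformly over the models, $\sup_k\mathbb Ef_k^{-\nu}$ is bounded for each $\nu>0$ if $\alpha>a$, and for some $\nu\in(0,1]$ if $\alpha=a$.*

*(ii) We have $\|\log f_k\|_2\le C$ and $\Gamma_n\le C\log n$. If $\alpha>a$, then $\Gamma_n\le C$.*

*(iii) The sequence $(w_k)$ is local.*

**Lemma 4.** *If $\alpha\ge a$, then*

$$\Big\|\frac1n\sum_{k\le n}(w_k-1)\theta_k\Big\|_2\le C\big[(n\gamma_n)^{-1/q}+\Gamma_n(n\gamma_n)^{-1/2-1/(2q)}\big].$$

### 6.1 Proof of Lemmas 1 and 2

In Lemma 1 we drop the index $k$. The integral is one because the $b_j$ sum to one. At an edge, $K_m$ is $m$ times the indicator of the adjacent cell, and the upper bound is clear. The case $m=1$ is also clear.

Let $x\in(0,1)$ and $M=m-1\ge1$, and let $S$ be binomial with parameters $(M,x)$. With $x_t=xe^t/(1-x+xe^t)$, we have

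$$b_j(M,x)=b_j(M,x_t)\,e^{-t(j-Mx)}\,\mathbb Ee^{t(S-Mx)}.$$

Take $t=\pm h$, with the sign of $j-Mx$. Hoeffding's lemma bounds the expectation by $e^{1/8}$. Since $x_t$ stays in a compact subset of $(0,1)$, Stirling's formula gives $b_j(M,x_t)\le Ch$. For $u$ in the $j$th cell, $|j-Mx|\ge m|u-x|-1$. The upper bound follows.

Next choose a constant $A$ such that $[x-Ah,x+Ah]$ carries at least half of the mass of $K_m$. The part of this interval where $K_m<1/(8Ah)$ carries mass at most $1/4$. The rest carries at least $1/4$, and so has measure at least $ch$.

In Lemma 2, (A2) gives $\mathbb E[|\xi_k|\mid\mathcal F_{k-1}]\le CD_k$ and $\mathbb E\xi_k^2\le C/h_k$. Both $|\xi_k|-\mathbb E[|\xi_k|\mid\mathcal F_{k-1}]$ and $\xi_k\varepsilon_k$ are martingale differences, and their orthogonality gives the two bounds. The last claim follows from $1/h_k\le Ck$. ∎

### 6.2 Proof of Lemma 3

(i) By Lemma 1 and (A2), $\mathbb P(Z_k\ge c/h_k\mid\mathcal F_{k-1})\ge ch_k$. Therefore $\mathbb E[f_k^{-\nu}\mid\mathcal F_{k-1}]\le H_kf_{k-1}^{-\nu}$, where

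$$H_k=(1+\gamma_k')^{\nu}\Big\{1-ch_k\Big[1-\Big(1+\frac{c\gamma_k}{h_kf_{k-1}}\Big)^{-\nu}\Big]\Big\}.$$

We claim that there are constants $z>0$, $c_1\in(0,1]$ and $k_0$ such that $H_k\le1-c_1\gamma_k$ whenever $k\ge k_0$ and $f_{k-1}\le z$.

If $\alpha>a$, it suffices to treat $\nu\ge1$. Then $1-(1+y)^{-\nu}\ge\min\{1,y\}/2$, so the quantity subtracted in the braces is at least $c'\min\{h_k,\gamma_k/z\}$. This exceeds any prescribed multiple of $\gamma_k$ for small $z$ and large $k$, which proves the claim.

If $\alpha=a$, choose $\nu\le1$ with $\nu\gamma_k'\le ch_k/4$ for all $k$. Then choose $z$ so small that the square bracket is at least $1/2$ when $f_{k-1}\le z$. Since $(1+\gamma_k')^\nu\le1+\nu\gamma_k'$, we get $H_k\le1-ch_k/4$, which again proves the claim.

On $\{f_{k-1}>z\}$ we have $H_k\le1+C\gamma_k$ and $f_{k-1}^{-\nu}\le z^{-\nu}$. Thus, for $k\ge k_0$,

$$\mathbb Ef_k^{-\nu}\le(1-c_1\gamma_k)\mathbb Ef_{k-1}^{-\nu}+C\gamma_k.$$

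The bound $f_k\ge Q_kf_0$ handles $k<k_0$, and induction proves (i).

(ii) Since $\mathbb Ef_k\le\max\{f_0,\Lambda\}$, part (i) gives $\mathbb Ee^{\nu|\log f_k|}\le C$ for some $\nu\in(0,1]$. This yields the first claim and, by a union bound, the second.

Now let $\alpha>a$ and $N_k=\sum_{j\le k}g_{k,j}(Z_j-\mathbb E[Z_j\mid\mathcal F_{j-1}])$. By (6.1),
$$\min\{f_0,1/\Lambda\}\le f_k-N_k\le\max\{f_0,\Lambda\}.$$
Freedman's inequality [5] states that a sum of martingale differences bounded by $b$, with total conditional variance at most $V$, exceeds $t$ in modulus with probability at most $2\exp(-t^2/(2V+2bt))$. For $N_k$ we may take $b=V=C\gamma_k/h_k$.

It follows that $|\log f_k|\le C$ outside an event of probability at most $2\exp(-ck^{\alpha-a})$. We always have $|\log f_k|\le Ck$, because $Q_kf_0\le f_k\le f_0+C/h_k$. Hence $\Gamma_n^2\le C+C\sum_kk^2\exp(-ck^{\alpha-a})\le C$.

(iii) Take $\kappa=1$ if $\alpha>a$, and $\kappa=\nu/2$ if $\alpha=a$. In both cases Lemma 1 gives

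$$\frac1{\lambda_k}\Big(\frac{\gamma_k'K_{m_k}(u)}{f_{k-1}}\Big)^\kappa\le Cf_{k-1}^{-\kappa}\,h_k^{-1}e^{-\kappa|u-x|/h_k}.\tag{6.2}$$

By (i), $\|f_{k-1}^{-\kappa}\|_2\le C$. The inequality $\log(1+y)\le y^\kappa/\kappa$ completes the proof. ∎

### 6.3 Proof of Lemma 4

Let $\ell=\lceil1/\gamma_n\rceil$, $S_k=\sum_{j\le k}(w_j-1)$ and $S_k^*=\max_{j\le k}|S_j|$, with $S_0^*=0$. By (1.3) and summation by parts,

$$S_k=\frac{\log f_k}{\lambda_k}-\frac{\log f_0}{\lambda_1}-\sum_{j=1}^{k-1}\Big(\frac1{\lambda_{j+1}}-\frac1{\lambda_j}\Big)\log f_j.$$

The moduli of the coefficients sum to $2/\lambda_k\le2\ell$. Lemma 3 therefore gives

$$\|S_k\|_2\le C\ell\quad(k\le n),\qquad\|S_n^*\|_2\le2\ell\,\Gamma_n.\tag{6.3}$$

Split $\{1,\dots,n\}$ into $B=\lceil n/\ell\rceil\asymp n\gamma_n$ blocks $(t_{i-1},t_i]$ of length at most $\ell$. Let $\omega_i$ be the maximum of $\omega(k,t_i)$ over $\max\{1,t_{i-1}\}\le k\le t_i$. By (A4) and Hölder's inequality,

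$$\Omega:=\sum_i\omega_i\le LB^{1-1/q}.$$

For $k$ in block $i$, put $\theta_k^\circ=\mathbb E[\theta_{t_i}\mid\mathcal G_k]$. Then $|\theta_k^\circ|\le L$ and $|\theta_k-\theta_k^\circ|\le\omega_i$. By Lemma 2 and $1/h_n\le C\ell$, the sum of $|w_k-1|$ over one block has $L^2$ norm at most $C\ell$. Hence

$$\Big\|\sum_{k\le n}(w_k-1)(\theta_k-\theta_k^\circ)\Big\|_2\le C\ell\,\Omega.\tag{6.4}$$

Write $\theta_{k+1}^\circ-\theta_k^\circ=\pi_k+\Delta_k$, where $\pi_k$ is the conditional mean of the left-hand side given $\mathcal G_k$. Then $\pi_k=0$ unless $k=t_{i-1}$ for some $i$, in which case $|\pi_k|\le\omega_i$. A second summation by parts gives

$$\sum_{k\le n}(w_k-1)\theta_k^\circ=\theta_n^\circ S_n-\sum_{k<n}S_k\pi_k-\sum_{k<n}S_k\Delta_k.$$

By (6.3), the first two terms have $L^2$ norm at most $C\ell(1+\Omega)$.

For the third term, observe that
$$\mathbb E[\Delta_k^2\mid\mathcal G_k]\le\mathbb E[(\theta^\circ_{k+1})^2-(\theta^\circ_k)^2\mid\mathcal G_k]+2L|\pi_k|.$$
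Summing gives $\mathbb E[\sum_{j\le k<n}\Delta_k^2\mid\mathcal G_j]\le L^2+2L\Omega$ for every $j$. Using orthogonality and $S_k^2\le(S_k^*)^2$, we obtain

$$\mathbb E\Big(\sum_{k<n}S_k\Delta_k\Big)^2\le\mathbb E\sum_{j<n}\big[(S_j^*)^2-(S_{j-1}^*)^2\big]\sum_{j\le k<n}\Delta_k^2\le(L^2+2L\Omega)\,\mathbb E(S_n^*)^2.$$

Together with (6.3) and (6.4), this bounds $\|\sum_k(w_k-1)\theta_k\|_2$ by $C\ell\,[B^{1-1/q}+\Gamma_nB^{(1-1/q)/2}]$. Since $\ell\asymp n/B$, the lemma follows. ∎

### 6.4 Proof of Theorem 2

Since $\beta_k=1/k$, we have $n(\widetilde r_n-\bar\theta_n)=T_1+T_2+T_3$, where

$$T_1=\sum_{k\le n}w_k\varepsilon_k,\qquad T_2=\sum_{k\le n}w_k(\mu_k(X_k)-\theta_k),\qquad T_3=\sum_{k\le n}(w_k-1)\theta_k.$$

(i) Lemma 2 gives $\|T_1\|_2\le C(n/h_n)^{1/2}$. The sequence $w_k(|X_k-x|/h_k)^\rho$ is local, so Lemma 2 with $d_k=h_k^\rho$ gives $\|T_2\|_2\le Cnh_n^\rho$.

We bound $T_3$ by Lemma 4. If $\alpha>a$, then $\Gamma_n\le C$, and the second term of that lemma is dominated by the first. If $\alpha=a$, the second term is at most $C(nh_n)^{-1/2-1/(2q)}\log n\le C(nh_n)^{-1/2}$. This proves (i).

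(ii) The bounds just obtained give $\|T_2+T_3\|_2=o((n/h_n)^{1/2})$. Since $\Gamma_n\le C$ and $\gamma_k'Z_k\le C$, there are variables $A_n=O_{\mathbb P}(1)$ with $Z_k/A_n\le w_k\le A_nZ_k$ for all $k\le n$.

The number of $k\in(n/2,n]$ with $Z_k\ge c/h_k$ has a compensator between $cnh_n$ and $Cnh_n$. Its martingale part thus has variance at most $Cnh_n$. Hence $\sum_kZ_k^2\ge cn/h_n$ with probability tending to one.

It follows that $(T_2+T_3)/(\sum_kw_k^2)^{1/2}\to0$ in probability, and that
$$\max_kw_k^2\Big/\sum_kw_k^2=O_{\mathbb P}(1/(nh_n)).$$
The weights depend only on the covariates. Lindeberg's theorem, applied to $T_1$ conditionally on the covariates, concludes the proof. ∎

### 6.5 Proof of Theorem 1

*Upper bound.* Let $\alpha>a$ and $v_k=Z_k/f_{k-1}$. From $|\log(1+y)-y|\le y^2/2$ for $y\ge0$ and $|\gamma_k'/\lambda_k-1|\le C\gamma_k$, we get

$$|v_k-w_k|\le C\gamma_k(v_k+v_k^2)\le C\frac{\gamma_k}{h_k}\big(f_{k-1}^{-1}+f_{k-1}^{-2}\big)Z_k.$$

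By Lemma 3 (i), the sequence $(h_k/\gamma_k)(v_k-w_k)$ is local. Lemma 2 with $d_k=\gamma_k/h_k$ yields

$$\|r_n-\widetilde r_n\|_2\le C\gamma_n/h_n.\tag{6.5}$$

The upper bound now follows from Theorem 2 (i), because $(nh_n)^{-1/2}\le\gamma_n/h_n+(n\gamma_n)^{-1}$.

For the lower bounds we compute the bias in three models. Each has independent covariates and $\varepsilon_k=0$.

*The term $h_n^\rho$.* Take $p_k=1$ and $\mu_k(u)=L|u-x|^\rho$, so that $\bar\theta_n=0$. Jensen's inequality gives $\mathbb Ef_{k-1}^{-1}\ge c$, and Lemma 1 gives $\int K_{m_k}(u)|u-x|^\rho du\ge ch_k^\rho$. Hence $\mathbb Er_n\ge ch_n^\rho$.

*The term $\gamma_n/h_n$.* Here $\alpha\in(0,1)$ is arbitrary. Take $p_k=1$ and $\mu_k\equiv L$. Put $\bar f_k=\mathbb Ef_k=1+Q_k(f_0-1)$ and $V_k=\operatorname{Var}f_k$.

For large $k$ and $k-1/\gamma_k<j\le k$, we have $g_{k,j}\ge c\gamma_k$ and $\operatorname{Var}Z_j\ge c/h_k$. Thus $V_k\ge c\gamma_k/h_k$. By independence and (6.1), $\mathbb E(f_k-\bar f_k)^3\le C(\gamma_k/h_k)V_k$. The Cauchy–Schwarz inequality now gives

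$$\mathbb E\frac1{f_k}-\frac1{\bar f_k}=\frac1{\bar f_k^2}\,\mathbb E\frac{(f_k-\bar f_k)^2}{f_k}\ge\frac{V_k^2}{\bar f_k^2\,\mathbb E[(f_k-\bar f_k)^2f_k]}\ge c\min\Big\{1,\frac{\gamma_k}{h_k}\Big\}.$$

The left-hand side is nonnegative for every $k$, and $\sum_k|1/\bar f_k-1|<\infty$. Therefore

$$\mathbb Er_n-L=\frac Ln\sum_{k\le n}\big(\mathbb Ef_{k-1}^{-1}-1\big)\ge c\min\Big\{1,\frac{\gamma_n}{h_n}\Big\}-\frac Cn.$$

This gives the second term, and also the assertion for $\alpha\le a$.

*The term $(n\gamma_n)^{-1/q}$.* Let $\alpha>a$ and $\ell=\lfloor z/\gamma_n\rfloor$, with $z>0$ to be chosen. Put $s_k=0$ for $k\le n/2$. After that, let $s_k$ alternate between $+1$ and $-1$ in runs of length $\ell$. With $\eta$ and $\chi$ as in Section 4, take

$$p_k=1+\eta s_k\chi,\qquad\mu_k\equiv\delta s_k,\qquad\delta=\tfrac L2(\ell/n)^{1/q}.$$

The sequence $(\theta_k)$ lies in $[-\delta,\delta]$ and has at most $n/\ell$ jumps, so (A4) holds.

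By Lemma 1, $\mathbb EZ_k=1+\eta s_k(1+o(1))$ uniformly in $k\le n$. The sum of the $s_j$ over any interval has modulus at most $\ell$, and $g_{k,j}$ is nondecreasing in $j>n/2$. Summation by parts gives $|\sum_jg_{k,j}s_j|\le2z$.

Since also $\operatorname{Var}f_k\le C\gamma_k/h_k$, we obtain, uniformly for $n/2-1\le k\le n$,

$$|\mathbb Ef_k^{-1}-1|\le\|f_k^{-1}\|_2\,\|f_k-1\|_2\le Cz+o(1).$$

By Lemma 3, this constant $C$ does not depend on $z$. For $z$ small enough,

$$\mathbb Er_n-\bar\theta_n=\frac\delta n\sum_{n/2<k\le n}s_k\big(\mathbb EZ_k\,\mathbb Ef_{k-1}^{-1}-1\big)\ge\frac{\eta\delta}4\ge c(n\gamma_n)^{-1/q}.\qquad∎$$

### 6.6 Proof of Theorem 3

For small $h$, let $\psi(u)=(1-2|u-x|/h)_+$ on $[0,1]$. Let $I\subset[0,1]$ be an interval of length $h$ outside which $\psi$ vanishes. If $\delta\le Lh^\rho/2$, the functions $\pm\delta\psi$ satisfy the bounds in (A3).

*The case $q\le2$.* This is the classical two-point bound. Take i.i.d. uniform covariates and $\mathcal N(0,\sigma^2)$ errors. Compare $\mu_k=0$ with $\mu_k=\delta\psi$, where $h=n^{-1/(1+2\rho)}$ and $\delta=Lh^\rho/2$. The Kullback–Leibler divergence is at most $nh\delta^2/(2\sigma^2)\le C$. By [18, Theorem 2.2], every test errs with probability at least $e^{-C}/4$ under one of the two models. The risk is therefore at least $c\delta$.

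From now on let $q>2$, $\varepsilon_k=0$ and $h=n^{-1/(1+\rho q)}$, so that $(nh)^{-1/q}=h^\rho$. Divide time into $B=\lfloor n/\ell\rfloor$ blocks of a length $\ell$ specified below. Each block receives a sign $s$, and on that block

$$\mu_k=s\delta\psi,\qquad\delta=\tfrac L2\min\{h^\rho,B^{-1/q}\}.$$

At the remaining times, $\mu_k=0$ and $p_k=1$. Then (A3) and (A4) hold for every choice of signs. In each part we define two priors, indexed by $\tau=\pm1$, under which the blocks are independent. We write $\mathbb E_\tau$ for expectation over both the prior and the data.

*Proof of (i) for $q>2$.* We construct two priors that give exactly the same law to the data. Fix a small $z\in(0,1/4]$ and let $\ell=\lfloor z/h\rfloor$. Under prior $\tau$, the sign $s$ has probability $(1+\tau zs)/2$.

Given $s$, put $t=h/(1+\tau zs)$. At the $j$th step of the block, the covariate falls in $I$ with conditional probability

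$$\begin{cases}t/(1-(j-1)t)&\text{if $I$ has not yet been visited in this block,}\\ h&\text{otherwise.}\end{cases}$$

It is uniform on $I$, or on the complement of $I$, accordingly. These probabilities lie between $h/(1+z)$ and $h/(1-2z)$. Thus (A2) holds for small $z$ and large $n$.

Given $s$, the first visit to $I$ occurs at step $j\le\ell$ with probability $t$. The joint probability of the sign $s$ and a first visit at step $j$ is therefore $h/2$, whatever $\tau$ is. Given the pair $(s,j)$, the law of the data in the block does not involve $\tau$.

With the remaining probability $1-\ell h$ there is no visit. The covariates are then uniform outside $I$ and the responses vanish, whatever $s$ and $\tau$ are. So the data have the same law under both priors.

Consequently $\mathbb E_+T=\mathbb E_-T$ for any estimator of finite risk, whereas $\mathbb E_\tau\bar\theta_n=\tau z\delta B\ell/n$. Since $B\asymp nh$,

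$$\mathcal R_n(T)\ge z\delta B\ell/n\ge ch^\rho.$$

*Proof of (ii).* Let $I'\subset[0,1]$ be an interval of length $h$ disjoint from $I$. Put $J=\lceil\sqrt{\log n}\rceil$ and $u_i=\eta i/J$ for $0\le i\le J$. In each block, draw $U$ uniformly from $\{u_0,\dots,u_J\}$, and then draw $s$ with

$$\mathbb E_\tau[s\mid U=u_i]=\tau\varphi_i,\qquad\varphi_i=\frac{(-1)^i\binom Ji}{2^J(1+u_i)}.$$

Given $U$ and $s$, the covariates in the block are i.i.d. with density $1+U(\mathbb 1_I-\mathbb 1_{I'})$. This density satisfies (A2). The identity $\sum_i(-1)^i\binom Ji(1+iy)^{-1}=\prod_{i=1}^Jiy/(1+iy)$ and the bound $J!\ge(J/e)^J$ give

$$\bar s:=\mathbb E_+s=\frac{2^{-J}}{J+1}\prod_{i=1}^J\frac{u_i}{1+u_i}\ge z^J,\qquad\text{where now } z=\frac\eta{8e}.$$

Suppose that a block has $N$ covariates in $I$ and $N'$ in $I'$. Let $P^\pm$ be the law of its responses given the covariates and $s=\pm1$. At these covariates, the difference between the two laws of the block is

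$$\frac1{J+1}\sum_{i=0}^J\varphi_i(1+u_i)^N(1-u_i)^{N'}\,(P^+-P^-).$$

If $N=0$, then $P^+=P^-$. If $N\ge1$ and $N+N'\le J$, the sum is a multiple of the $J$th finite difference of a polynomial of degree less than $J$, and so it vanishes. The two laws of the full sample therefore agree on the event that every block has $N+N'\le J$.

Take $\ell=\lfloor z(nh)^{-1/J}/(8h)\rfloor$, which tends to infinity. Each covariate falls in $I\cup I'$ with probability $2h$. The complementary event thus has probability at most

$$\frac n\ell(2h\ell)^{J+1}=2nh(2h\ell)^J\le2(z/4)^J\le\bar s/2.$$

Since $|\bar\theta_n|\le\delta$, we may assume $|T|\le\delta$. Then $|\mathbb E_+T-\mathbb E_-T|\le\delta\bar s$, while
$$\mathbb E_+\bar\theta_n-\mathbb E_-\bar\theta_n=2\delta\bar sB\ell/n\ge\tfrac32\delta\bar s.$$
The risk is therefore at least

$$\delta\bar s/4\ge ch^\rho(nh)^{-1/J}z^J\ge h^\rho e^{-C\sqrt{\log n}}.\qquad∎$$

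### 6.7 Proof of Corollary 1 and Proposition 1

The first assertion of Corollary 1 combines Theorem 2 (i) and Theorem 3 (i). For the second, let $t$ be the largest of the three terms in Theorem 1. Then $t^{-q}\le n\gamma_n\le nth_n\le nt^{1+1/\rho}$, so $t\ge n^{-\rho/(1+\rho(q+1))}$. The stated tuning makes all three terms of this order.

For Proposition 1, we have $h_n\asymp n^{-1/5}$. By (6.5) and the bounds on $T_1$ and $T_3$ in Section 6.4, it suffices to prove

$$\|T_2\|_2\le C\big[nh_n^2+(n/h_n)^{1/2}\big].$$

The terms of $T_2$ are local, so its martingale part has norm at most $C(n/h_n)^{1/2}$. It remains to bound the conditional mean of the $k$th term by $Cf_{k-1}^{-\kappa}h_k^2$ for large $k$, with $\kappa$ as in (6.2).

Write $w_k=W_k(X_k)$, where $W_k(u)=\lambda_k^{-1}\log(1+\gamma_k'K_{m_k}(u)/f_{k-1})$. The smoothness assumptions give

$$(\mu_k(u)-\theta_k)p_k(u)=\mu_k'(x)p_k(x)(u-x)+O((u-x)^2).$$

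By (6.2), the integral of the remainder against $W_k$ is at most $Cf_{k-1}^{-\kappa}h_k^2$. The same bound holds for the contribution of $|u-x|>t_0$, where $t_0=\min\{x,1-x\}/2$.

For $|t|\le t_0$, Stirling's formula gives, with a number $A_m$ not depending on $t$,

$$\log K_m(x+t)=A_m-\frac{mt^2}{2x(1-x)}+O\big(m|t|^3+|t|+m^{-1}\big).$$

Moreover $|\log(1+y)-\log(1+y')|\le|\log(y/y')|\max\{y,y'\}^\kappa$ for $y,y'>0$. Combining these two facts with (6.2), we obtain

$$|W_k(x+t)-W_k(x-t)|\le Cf_{k-1}^{-\kappa}\big(1+|t/h_k|^3\big)e^{-\kappa|t|/h_k}.$$

Hence $|\int_{-t_0}^{t_0}tW_k(x+t)\,dt|\le Cf_{k-1}^{-\kappa}h_k^2$, as required. ∎
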